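# Lossless convexification of fixed path speed and energy planning for hybrid electric ships under conditions on the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritari, Katzenburg, Oliveira and Tammi relaxed the joint speed and energy management problem of a hybrid ship to a convex program. They showed that three of its relaxations are tight under five hypotheses, four of which concern the unknown optimum. Hull and rudder drag are also relaxed, and we show that the true optimal cost can exceed the relaxed one by an arbitrary factor while all five hypotheses hold.

This paper gives a convex program in which every relaxation is tight. We keep their model, including its linearized power limits. We assume a constant resistance coefficient, no regeneration through the propeller, and a final charge at least equal to the initial one. Four conditions on the data then suffice: a monotone marginal propeller efficiency, a convex drive envelope, a convex set of attainable speeds and accelerations, and a rated battery loss no greater than the hotel load. Any limit may be active, and the converters may be off.

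The first condition holds for every quadratic propeller fit of their form wherever thrust and torque are nonnegative. In still water and below an explicit curvature, the third holds as well, and one added linear inequality makes both drag relaxations exact. In still water, the first three conditions are necessary for the sampled optimal cost to be convex in the boundary data on all instances. So is the bound on the charging loss when the time weight and idle fuel rate vanish.

## 1. Introduction

**Hybrid ships.** A battery allows a coastal vessel to sail some legs with its engines or fuel cells switched off. The energy for those legs must be produced elsewhere on the route, and the amount depends on the speed. The speed profile and the power split therefore have to be planned together.

**Convex optimization.** Ritari et al. [1] formulate this task for a three-degree-of-freedom ship on a fixed path. They obtain a convex program by relaxing five equalities: hull drag, rudder drag, the propeller relation, the inverse speed and the energy balance. A solution is a plan that the ship can follow when all five are tight.

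**The existing guarantee.** Proposition 1 of [1] states that the last three relaxations are tight under the following hypotheses, written in the notation of Section 3.

- (H1) The propeller fit satisfies $1<\dfrac{q_1t_0}{q_0t_1}-\dfrac{q_2t_0^2}{q_0t_1^2}$.
- (H2) The battery loss at the optimum never exceeds the hotel load.
- (H3) The shaft speed limit is never active.
- (H4) The torque limit is never active.
- (H5) The converter output is positive everywhere.

Hypothesis (H1) is undefined for the test ship of [1], whose fit has $t_1=0$. Hypothesis (H5) fails on battery-only legs, for which a remark in [1] refers to the method of [6]. The drag relaxations are not covered at all. They give the optimizer a brake that the ship does not have.

**Contribution.** Proposition 1 below proves that all five relaxations are tight at every optimum of a modified convex program. It assumes conditions (A1)–(A4) of Section 3.6, which involve only the data. It also gives existence of an optimum for feasible instances and uniqueness of the speed profile. It holds for both the continuous and the sampled problem.

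| Item | Proposition 1 of [1] | This paper |
|---|---|---|
| Hull and rudder drag | Not covered | Tight; one linear inequality suffices in still water with curvature at most $\kappa_0$ |
| Propeller | Quadratic fit with (H1) | Any curves with nondecreasing marginal efficiency, including all first-quadrant quadratic fits of the form in [1] |
| Converter | Positive output | May be idle or off |
| Machine limits | Inactive | May be active if they bound a convex set, as they always do for quadratic fits with $t_1=0$ |
| Battery loss | Bounded at the optimum | The same bound, on the rating or at the optimum |

The battery bound and the convexity of the machine limits remain as restrictions. Proposition 2 states the sense in which they cannot be removed. Throughout, the power limits are linearized as in [1], the resistance coefficient is constant, the propeller does not regenerate, and the battery ends with at least its initial charge.

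## 2. Related work

### 2.1 Convex optimization along a fixed path

Describing a path-constrained system by its attainable speeds and accelerations goes back to Bobrow et al. [4]. Squared speed is the convexifying state in Verscheure et al. [2] and Lipp and Boyd [3]. Ebbesen et al. [5] use a relaxed inverse speed for a hybrid race car. We use all three devices.

### 2.2 Exact relaxations for vehicle powertrains

Murgovski et al. [6] prove exactness for electrified vehicles with prescribed speed, and give a sufficient condition when speed is a state. Heuts and Donkers [7] treat sampled power networks with convex, monotone converters under a rank condition. They conclude that some optimal solution is tight. Exact relaxations for longitudinal motion also appear in Moehle [8], Lu et al. [9] and Ardizzoni et al. [10]. Our proof shares with [8] the strategy of turning a relaxed plan directly into a physical one.

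The land vehicles in these studies have brakes. In the speed planning models of [7] and [8], surplus force or energy is assigned to them. The ship model has neither a brake nor a dump load. Moreover, reducing thrust weakens the flow over the rudder and can make a turn infeasible. Lemmas 1 and 4 address these obstacles.

### 2.3 Propeller models

The relaxation in [1] uses squared shaft speed and its geometric mean with squared vessel speed. It is tied to quadratic open water curves, and [1] sets aside the more accurate cubic fits for that reason. We instead use thrust as the variable, which makes the energy a perspective function [11]. To our knowledge, [1] is the only earlier exactness result for this ship problem.

## 3. Minimum time and fuel optimal control problem

The physical model is that of [1]. Constant drivetrain efficiencies and the number of propellers are absorbed into the coefficients. Each subsystem is followed by its convexification.

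### 3.1 Path and variables

Let $s\in[0,L]$ be arc length, $v>0$ the speed and $w=v^2$. The curvature $\kappa(s)$ is Lipschitz. The disturbance $d(s)\in\mathbb R^3$ and the number $k(s)\ge0$ of running converters are bounded and measurable. *Still water* means $d=0$.

The states $w$ and $E$, the battery energy, are absolutely continuous. All other variables are measurable, and pointwise constraints hold almost everywhere. Energies per unit distance are called forces.

### 3.2 Vessel dynamics and hydrodynamic forces

**Dynamics.** The surge, sway and yaw equations are

$$
\begin{aligned}
T-F_D-D_R&=\tfrac12 mw'+d_1,\\
F_H+F_P-F_R&=m\kappa w+d_2,\\
L_HF_H-L_PF_P+L_RF_R&=I(\kappa'w+\tfrac12\kappa w')+d_3 .
\end{aligned}\tag{1}
$$

Here $T$ is the total thrust, $F_H$ the drift force, $F_R$ the rudder force and $F_P=c_P\kappa w$ the yaw damping force.

**Drag and force limits.** The hull and rudder drags are

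$$
F_D=c_0w+c_H\frac{F_H^2}{w},\qquad D_R=c_R\frac{F_R^2}{\alpha w+\beta T},\tag{2}
$$

where $\alpha w+\beta T$ is the squared flow speed at the rudder. The limits are

$$
|F_H|\le\mu_Hw,\qquad |F_R|\le\mu_R(\alpha w+\beta T),\qquad T\ge\tau_0w.\tag{3}
$$

The last inequality is the end of the propeller's operating range, which [1] leaves implicit (Section 3.3). All constants except possibly $c_P$ and $\tau_0$ are positive. We assume $U_0:=\alpha+\beta\tau_0>0$.

**Convexification of the drag.** Define

$$
\mathcal A(s)=\{(w,w'):\ w>0,\ \text{(1)–(3) have a solution}\}.
$$

The sway and yaw equations determine $F_H$ and $F_R$ as affine functions of $(w,w')$. In both, the coefficient of $w'$ is

$$
e=\frac{I\kappa}{2(L_H+L_R)}.
$$

The set $\mathcal A(s)$ is relatively closed in $\{w>0\}$. Indeed, $D_R\le c_R\mu_R|F_R|$ keeps $T$ bounded along a convergent sequence, so one can pass to the limit.

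We will add the constraint $(w,w')\in\mathcal A(s)$ to the relaxation. Although it is defined by nonlinear equalities, it is often linear.

**Lemma 1.** *Let $d(s)=0$. Then $\mathcal A(s)=\{(w,w'):w>0,\ w'/w\in A(s)\}$ for a set $A(s)\subseteq\mathbb R$. Suppose also that*

$$
|\kappa(s)|\le\kappa_0:=\frac{m(L_H+L_R)}{I\,\Gamma},\qquad 
\Gamma=2c_H\mu_H+\max\Big\{2c_R\mu_R,\frac1{\beta\mu_R}\Big\}.
$$

*Then $A(s)$ is either empty or has a least element $u_-(s)$, and in the latter case*

$$
\mathcal A(s)=\{(w,w'):\ w>0,\ |F_H|\le\mu_Hw,\ w'\ge u_-(s)\,w\}.\tag{4}
$$

*In particular, $\mathcal A(s)$ is convex.*

*Proof.* For $d=0$, conditions (1)–(3) are invariant under multiplying $w$, $w'$ and all forces by a positive number. This proves the first claim.

Set $w=1$, $w'=u$ and $U=\alpha+\beta T$. The drift limit restricts $u$ to a closed interval $S$. The other two limits read

$$
U\ge U(u):=\max\{U_0,\ |F_R(u)|/\mu_R\}.
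$$

The surge equation becomes

$$
\tfrac12mu+c_0+c_HF_H(u)^2+c_R\frac{F_R(u)^2}{U}-\frac{U-\alpha}{\beta}=0 .
$$

Its left side is continuous and strictly decreasing in $U$, and tends to $-\infty$. Let $G(u)$ be its value at $U=U(u)$. Then $A(s)=\{u\in S:G(u)\ge0\}$.

The function $G$ is continuous and piecewise quadratic. On $S$, the derivative of $c_HF_H^2$ is at most $2c_H\mu_H|e|$ in absolute value. Where $U(u)=U_0$, the derivative of the last two terms is at most $2c_R\mu_R|e|$ in absolute value. Elsewhere its absolute value is $|e|\,|c_R\mu_R-1/(\beta\mu_R)|$. Hence $G'\ge m/2-|e|\Gamma\ge0$ almost everywhere on $S$, so $G$ is nondecreasing there.

If $e\ne0$, then $S$ is compact. If $e=0$, then $G$ is affine with slope $m/2$. In both cases $A(s)$ is closed and bounded below, and (4) follows. ∎

The number $u_-(s)$ is an endpoint of $S$ or a root of a polynomial of degree at most two. It can be computed before the optimization.

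### 3.3 Propeller model

**Thrust and torque.** Let $n$ be the shaft speed and $j=v/n\in(0,j_{\max}]$ a rescaled advance coefficient. With rescaled open water curves $K_T,K_Q\in C^1[0,j_{\max}]$, the thrust, torque and electrical input force are

$$
T=n^2K_T(j),\qquad Q=n^2K_Q(j),\qquad F_p=nQ/v .
$$

We assume on $[0,j_{\max}]$ that

$$
K_Q\ge0,\qquad 2K_T-jK_T'>0,\qquad 2K_Q-jK_Q'>0.\tag{5}
$$

Thus the propeller does not regenerate, and thrust and torque increase with shaft speed. Put $\tau_0=K_T(j_{\max})/j_{\max}^2$.

The *marginal efficiency* is the derivative of thrust power with respect to input power at fixed $v$:

$$
\eta_m(j)=\frac{j\,(2K_T-jK_T')}{3K_Q-jK_Q'}.\tag{6}
$$

**Convexification of the propulsive energy.**

**Lemma 2.** *Each pair $(w,T)$ with $w>0$ and $T\ge\tau_0w$ determines $n$, $Q$ and $F_p$. All three are continuous and strictly increasing in $T$. Moreover,*

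$$
F_p=\Phi(w,T)=w\,\varphi(T/w),
$$

*where $\varphi\ge0$ and $\varphi(\tau)\to\infty$ as $\tau\to\infty$. Each of $\varphi$ and $\Phi$ is convex if and only if $\eta_m$ is nondecreasing.*

*Proof.* We have $T/w=K_T/j^2$, $Q/w=K_Q/j^2$ and $F_p/w=K_Q/j^3$. By (5), each has a negative derivative in $j$. Each tends to infinity as $j\to0$, since (5) gives $K_T(0),K_Q(0)>0$. So $j$ is a continuous, strictly decreasing function of $T/w\in[\tau_0,\infty)$. This proves everything except the last claim.

Dividing the derivatives gives $\varphi'=1/\eta_m(j)$. Thus $\varphi$ is convex exactly when $\eta_m$ is nondecreasing. A function is convex exactly when its perspective is. ∎

**Quadratic fits.** The fits of [1] have the form

$$
K_T=t_0-t_1j-t_2j^2,\qquad K_Q=q_0-q_1j-q_2j^2,\tag{7}
$$

with $t_0,q_0>0$ and the other coefficients nonnegative. Put

$$
\delta=\frac{t_1}{2t_0},\qquad X=\frac{T+t_2w}{t_0}+\delta^2w,\qquad Y=X-2\delta z+\delta^2w,
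$$

where $z$ is an auxiliary variable. Both $X$ and $Y$ are linear in $(w,T,z)$.

**Lemma 3.** *For the fit (7), suppose that $K_Q(j_{\max})\ge0$ and $t_1j_{\max}\le t_0$. The latter is automatic if $K_T(j_{\max})\ge0$. Then:*

1. *Condition (5) holds and $\eta_m$ is increasing.*
2. *For $w>0$ and $T\ge\tau_0w$, the inequality $F_p\ge\Phi(w,T)$ holds if and only if some $z\le\sqrt{Xw}$ satisfies*

$$
F_p\ge q_0\frac{Y^{3/2}}{\sqrt w}-(2q_1\delta+q_2)z+(6q_0\delta-q_1)X+(2q_0\delta^3-q_1\delta^2-q_2\delta)w.\tag{8}
$$

3. *The torque $Q$ is convex in $(w,T)$ if $q_0t_1\le q_1t_0$. The squared shaft speed $n^2$ is linear in $(w,T)$ if $t_1=0$.*

*Proof.* We have $2K_T-jK_T'=2t_0-t_1j\ge t_0$ and $2K_Q-jK_Q'=2q_0-q_1j\ge q_0$. Also,

$$
\eta_m=\frac{2t_0j-t_1j^2}{3q_0-2q_1j-q_2j^2}.
$$

The numerator is nonnegative and increasing. The denominator is positive and nonincreasing. This proves part 1.

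The thrust equation gives $X=(n-\delta v)^2$, and $t_1j\le t_0$ gives $n\ge2\delta v$. At $z=\sqrt{Xw}$ we therefore have $\sqrt Y=n-2\delta v$ and

$$
nv=z+\delta w,\qquad n^2=X+2\delta z+\delta^2w,\qquad 
\frac{n^3}{v}=\frac{Y^{3/2}}{v}+6\delta X+2\delta^3w .
$$

The last identity is $(p+a)^3=(p-a)^3+6ap^2+2a^3$ with $p=\sqrt X$ and $a=\delta v$.

Substituting into $\Phi=q_0n^3/v-q_1n^2-q_2nv$ shows that the right side of (8) equals $\Phi$ at $z=\sqrt{Xw}$. For $z\le\sqrt{Xw}$ we have $Y\ge0$, and that right side is nonincreasing in $z$. This proves part 2.

The same identities give

$$
Q=q_0X+(2q_0\delta-q_1)\sqrt{Xw}+(q_0\delta^2-q_1\delta-q_2)w,
$$

and $n^2=X$ when $\delta=0$. Since the geometric mean is concave, part 3 follows. ∎

### 3.4 Subsystem models

**Drivetrain.** As in [1], power limits use the tangent to $1/\sqrt w$ at a reference value $w_r>0$:

$$
\ell(w)=\frac{3-w/w_r}{2\sqrt{w_r}}\le\frac1{\sqrt w}.
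$$

The *drive envelope* is

$$
\mathcal D=\{(w,T):\ 0<w<3w_r,\ T\ge\tau_0w,\ n\le n_{\max},\ Q\le Q_{\max},\ \Phi\le P_m\ell(w)\}.
$$

The ratings are positive, and $n_{\max}$ and $Q_{\max}$ may be infinite. By Lemma 2, reducing $T$ towards $\tau_0w$ never leaves $\mathcal D$.

**Energy supply.** Let $y=1/\sqrt w$. Let $F_c$ be the total converter output force and $F_b=-E'$ the battery force. With hotel load $P_{\rm aux}>0$, loss coefficient $R\ge0$ and efficiency $\eta>0$, the balance is

$$
F_p+P_{\rm aux}y+R\frac{F_b^2}{y}=F_c+\eta F_b.\tag{9}
$$

For ratings $P_c>0$ and $P_{\rm cha},P_{\rm dis}\ge0$, the limits are

$$
0\le F_c\le kP_c\ell(w),\qquad -P_{\rm cha}\ell(w)\le F_b\le P_{\rm dis}\ell(w),\qquad E_{\min}\le E\le E_{\max}.\tag{10}
$$

**Convexification of the balance.** On a battery-only leg, a surplus in (9) can be removed only by discharging less. Charging must then be reduced elsewhere without violating the bounds on $E$. The next lemma does this by pairing charge with discharge in first-in, first-out order.

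**Lemma 4.** *Let $v>0$ and $F_{\rm req}\ge0$ be measurable, and put $B(x)=\eta x-Rvx^2$. Let $F_c\ge0$ and $F_b=-E'$ be integrable, with $E(L)\ge E(0)$ and*

$$
F_{\rm req}\le F_c+B(F_b).\tag{11}
$$

*Then there are $\tilde F_c$ and $\tilde F_b=-\tilde E'$ that satisfy (11) with equality and have the following properties:*

1. *$0\le\tilde F_c\le F_c$, and $\tilde F_b$ lies between $0$ and $F_b$.*
2. *$\tilde E(s)$ lies between $E(0)$ and $E(s)$, and $\tilde E(L)=E(L)$.*
3. *If (11) is strict on a set of positive measure, then $\int\tilde F_c<\int F_c$.*

*Proof.* **Discharge.** Where $F_b>0$, keep $\tilde F_b=F_b$ if $B(F_b)\le F_{\rm req}$. Otherwise let $\tilde F_b$ be the smallest root of $B(x)=F_{\rm req}$ in $[0,F_b)$, which exists because $B(0)=0$. Define

$$
E_d(s)=\int_0^s\max(F_b,0),\qquad E_c(s)=\int_0^s\max(-F_b,0),\qquad 
\tilde E_d(s)=\int_0^s\tilde F_b\,\mathbf 1_{\{F_b>0\}} .
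$$

Every increment of $\tilde E_d$ lies between zero and the corresponding increment of $E_d$. Hence $\tilde E_d=g\circ E_d$ for a nondecreasing 1-Lipschitz function $g$ on $[0,E_d(L)]$ with $g(0)=0$. Extend $g$ to the right with slope one.

**Charge.** Put $\tilde E_c=g\circ E_c$. This function is absolutely continuous, with $0\le\tilde E_c'\le\max(-F_b,0)$. Where $F_b\le0$, set $\tilde F_b=-\tilde E_c'$. With $\tilde E(0)=E(0)$, we obtain

$$
\tilde E(s)-E(0)=g(E_c(s))-g(E_d(s)).
$$

The right side lies between $0$ and $E_c(s)-E_d(s)=E(s)-E(0)$. At $s=L$ it equals $E(L)-E(0)$, because $E_c(L)\ge E_d(L)$. This proves part 2.

**Converter.** Set $\tilde F_c=F_{\rm req}-B(\tilde F_b)$. Where $F_b>0$, this equals $\max\{F_{\rm req}-B(F_b),0\}$ and so lies in $[0,F_c]$. The function $B$ is nonpositive and strictly increasing on $(-\infty,0]$. Where $F_b\le0$, it follows that

$$
0\le\tilde F_c\le F_{\rm req}-B(F_b)\le F_c.\tag{12}
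$$

This proves part 1.

For part 3, suppose that $\tilde F_c=F_c$ almost everywhere. Then (12) forces $\tilde F_b=F_b$ on $\{F_b\le0\}$. Since $\tilde E(L)=E(L)$, the total discharge is also unchanged, so $\tilde F_b=F_b$ on $\{F_b>0\}$ too. Thus (11) was an equality almost everywhere. ∎

### 3.5 Minimum time and fuel problem in the spatial domain

Let $\omega\ge0$ be the time weight, $a_0\ge0$ the idle fuel rate and $a_1>0$ the marginal fuel rate. The physical problem is

$$
\begin{aligned}
\text{(P):}\quad\min\ &\int_0^L\big[(\omega+ka_0)y+a_1F_c\big]\,ds\\
\text{s.t. }&(1)\text{–}(3),\ (9),\ (10),\quad (w,T)\in\mathcal D,\\
&F_p=\Phi(w,T),\quad y=1/\sqrt w,\quad E'=-F_b,\quad w\le\bar w(s),\\
&w(0)=w_0,\quad w(L)=w_L,\quad E(0)=E_0,\quad E(L)=E_L .
\end{aligned}
$$

Here $\bar w$ is an arbitrary measurable speed limit. We assume $E_L\ge E_0$, which includes the charge-sustaining case of [1].

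Problem (P-CVX) has the same objective and constraints, except that the five nonlinear equalities become

$$
\begin{gathered}
F_D\ge c_0w+c_H\frac{F_H^2}{w},\qquad D_R\ge c_R\frac{F_R^2}{\alpha w+\beta T},\qquad F_p\ge\Phi(w,T),\\
y\ge\frac1{\sqrt w},\qquad F_p+P_{\rm aux}y+R\frac{F_b^2}{y}\le F_c+\eta F_b,
\end{gathered}\tag{13}
$$

and one constraint is added:

$$
(w,w')\in\mathcal A(s).\tag{14}
$$

Every feasible plan of (P) is feasible for (P-CVX).

The *sampled* problems use a grid $0=s_0<\dots<s_M=L$, forward differences and a left Riemann sum. State bounds hold at every node. The other pointwise constraints hold at $s_0,\dots,s_{M-1}$.

### 3.6 Conditions for exactness

- (A1) The marginal efficiency $\eta_m$ is nondecreasing.
- (A2) The drive envelope $\mathcal D$ is convex.
- (A3) The sets $\mathcal A(s)$ are convex.
- (A4) The battery ratings satisfy $R\max\{P_{\rm cha},P_{\rm dis}\}^2\le P_{\rm aux}$.

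**Proposition 1.** *In the model of Sections 3.1–3.5, assume (A1)–(A4). Then (P-CVX) is convex, and the following statements hold for both the continuous and the sampled problem.*

1. *Each feasible plan of (P-CVX) yields a feasible plan of (P) with the same speed profile and no greater cost. The cost is strictly smaller unless all five inequalities (13) were already equalities almost everywhere.*
2. *The two problems have the same optimal value and the same optimal plans.*
3. *If they are feasible, an optimal plan exists, and its speed profile is unique.*

*Proof.* Convexity follows from Lemma 2, conditions (A1)–(A3), and the convexity of $1/\sqrt w$ and of quadratic-over-linear functions.

Take a feasible plan of (P-CVX). We keep $w$, and therefore $F_H$ and $F_R$.

**Drag.** By (14), some thrust $\tilde T$ solves (1)–(3) with the true drags (2). The function

$$
\psi(x)=x-\frac{c_RF_R^2}{\alpha w+\beta x}
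$$

is strictly increasing for $x\ge\tau_0w$, and

$$
\psi(\tilde T)=\tfrac12mw'+d_1+c_0w+c_HF_H^2/w .
$$

Thus $\tilde T$ is unique and measurable in $s$. By the surge equation, $\psi(T)-\psi(\tilde T)$ is the sum of the slacks in the two drag inequalities. Hence $\tilde T\le T$, strictly wherever either slack is positive. In particular, $(w,\tilde T)\in\mathcal D$.

**Propeller.** Put $\tilde F_p=\Phi(w,\tilde T)$. Lemma 2 gives

$$
0\le\tilde F_p\le\Phi(w,T)\le F_p .
$$

Moreover, $\tilde F_p<F_p$ wherever one of the first three inequalities in (13) is strict.

**Inverse speed.** From (10), (A4) and $v\ell(w)\le1$ we obtain

$$
RF_b^2w\le P_{\rm aux}.\tag{15}
$$

Put $\tilde y=1/v$. Then

$$
\Big(P_{\rm aux}y+\frac{RF_b^2}{y}\Big)-\Big(\frac{P_{\rm aux}}v+RF_b^2v\Big)
=\Big(y-\frac1v\Big)\Big(P_{\rm aux}-\frac{RF_b^2v}{y}\Big).
$$

If $y>1/v$, the last factor is positive. This is immediate when $RF_b^2=0$, and otherwise follows from $v/y<w$ and (15).

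**Force balance.** The preceding steps show that $F_{\rm req}=\tilde F_p+P_{\rm aux}/v$ satisfies (11). The inequality is strict wherever any inequality in (13) is strict. Apply Lemma 4. The resulting plan satisfies (9), (10) and the boundary conditions, so it is feasible for (P).

Since $\tilde y\le y$ and $\tilde F_c\le F_c$, the cost has not increased. If some inequality in (13) was strict on a set of positive measure, the cost has strictly decreased, because $a_1>0$. This proves parts 1 and 2.

**Existence.** Every feasible plan of (P-CVX) satisfies

$$
P_{\rm aux}/\sqrt w\le F_p+P_{\rm aux}y\le(P_c\sup k+\eta P_{\rm dis})\,\ell(w).\tag{16}
$$

So $w$ lies in a fixed compact subinterval of $(0,3w_r)$, and $y,F_p,F_c,F_b$ are uniformly bounded. Lemma 2 then bounds $T$, and (3) bounds $F_H$ and $F_R$. The equation for $\psi(\tilde T)$ bounds $w'$. Finally, the surge equation bounds the nonnegative forces $F_D$ and $D_R$.

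Represent the states by their derivatives. The feasible set is then bounded and convex in $L^2$. It is also closed: a convergent sequence has a subsequence converging almost everywhere, with uniformly convergent states, and the pointwise constraints pass to the limit. The set is therefore weakly compact, and the linear objective attains its minimum.

**Uniqueness.** Suppose two optimal plans have different speed profiles. Their average is optimal. Strict convexity of $1/\sqrt w$ makes $y>1/\sqrt w$ for this average on a set of positive measure, contrary to part 1.

**Sampling.** The first three steps act node by node. In Lemma 4, use piecewise constant data, replace $\tilde F_b$ by its average on each charging cell, and then define $\tilde F_c$. The node values of $\tilde E$ do not change. The average lies in $[F_b,0]$, so (12) and the strictness argument still hold. Existence and uniqueness follow as above. ∎

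Lemmas 1 and 3 make the conditions explicit.

**Corollary 1.** *Assume still water, $|\kappa|\le\kappa_0$, condition (A4), and a quadratic propeller as in Lemma 3. Assume also one of the following:*

- *$t_1=0$;*
- *$q_0t_1\le q_1t_0$, and the shaft speed limit is absent or implied by the other limits in $\mathcal D$;*
- *the shaft speed and torque limits are both absent or implied by the power limit.*

*Then Proposition 1 applies. The propeller is represented by (8). Unless $\mathcal A(s)$ is empty, constraint (14) amounts to the single inequality $w'\ge u_-(s)w$.*

The same argument removes two hypotheses for the program of [1] itself. In our notation, that program omits (14) and represents the propeller by variables $N$ and $Z$ with

$$
T=t_0N-t_1Z-t_2w,\qquad 0<Z\le\sqrt{Nw},\qquad F_p\ge q_0\frac{N^2}{Z}-q_1N-q_2Z.\tag{17}
$$

Its machine limits are $N\le n_{\max}^2$, $\ q_0N-q_1Z-q_2w\le Q_{\max}$ and $F_p\le P_m\ell(w)$.

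**Corollary 2.** *Restrict the program of [1] to an operating range $T\ge\tau_0w$ as in Lemma 3. For any disturbance, hypotheses (H1)–(H3) alone imply that its propeller, inverse speed and balance relaxations are tight at the optimum.*

*Proof.* Fix $w$ and $T$, so that $N=(T+t_2w+t_1Z)/t_0$. The values of $Z$ allowed by (17) form an interval with upper endpoint $nv$. The lower bound on $F_p$ equals

$$
\frac{q_0(T+t_2w)^2}{t_0^2Z}+\Big(\frac{q_0t_1^2}{t_0^2}-\frac{q_1t_1}{t_0}-q_2\Big)Z+\text{const}.
$$

Hypothesis (H1) implies $q_0t_1<q_1t_0$. So this bound and the torque both strictly decrease with $Z$, and the bound is at least $\Phi(w,T)\ge0$.

Increase $Z$ until $Z=nv$ or $N=n_{\max}^2$, and set $F_p$ to its lower bound. By (H3), this strictly lowers $F_p$ wherever either relaxation in (17) was strict. Hypothesis (H2) is (15), so the inverse speed and force balance steps above apply with $T$ unchanged. They give a cheaper relaxed plan unless all three relaxations were tight. ∎

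**Remark 1.** Condition (A4) enters only through (15). Without (A4), any optimum of (P-CVX) that satisfies (15) still solves (P). Similarly, a machine limit that destroys (A2) may be omitted. If the resulting optimum respects that limit, it solves the full problem.

### 3.7 Necessity of the conditions

The optimal value of a convex program is convex in data that enter only as right-hand sides of affine constraints [11]. Under (A1)–(A4), the value of (P) is therefore convex in $(w_0,w_L,E_L)$ on $\{E_L\ge E_0\}$. The following is a converse.

Consider the sampled problem (P) with one step of length $h$, in still water, with no speed limit and $E_{\min}\le E_0<E_{\max}$. Let $V(w_0,w_L,E_L)$ be its value on $\{E_L\ge E_0\}$, with $V=+\infty$ for infeasible data.

**Proposition 2.** *Fix $\kappa$ and $\kappa'$ at the initial node. Suppose that $V$ is convex for all sufficiently small $h$ and every number $k$ of converters.*

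1. *The set $\mathcal A$ for these values of $\kappa$ and $\kappa'$ is convex.*
2. *If $\kappa=\kappa'=0$, then (A1) and (A2) hold.*
3. *If $\kappa=\kappa'=0$, $\omega=a_0=0$, and $\mathcal D$ has an interior point with $w=w_r$, then $RP_{\rm cha}^2\le P_{\rm aux}$.*

*Proof.* Write $w=w_0$ and $x=F_b=(E_0-E_L)/h\le0$. Then $F_c\ge0$ holds automatically. On any compact set with $0<w<3w_r$, the upper bound on $F_c$ holds once $k$ is large. For $T/w$ in a bounded subset of $[\tau_0,\infty)$, the machine limits hold once $w$ is small.

**Accelerations.** Let $u_1<u_2$ belong to the set $A$ of Lemma 1, and put $x=0$. For small $h$ and $w$ and large $k$, both $w_L=(1+hu_1)w$ and $w_L=(1+hu_2)w$ are feasible. Convexity of $V$ makes every intermediate value feasible. So $A$ is an interval and $\mathcal A$ is convex.

**Propeller and drive envelope.** On a straight step, $F_H=F_R=0$ and

$$
T=\frac{m(w_L-w)}{2h}+c_0w.
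$$

Thus $(w,T,x)$ are affine coordinates for the boundary data. For small $h$, the inequality $T\ge\tau_0w$ implies $w_L>0$. Wherever $V$ is finite,

$$
\frac Vh=\frac{\gamma}{\sqrt w}+a_1\big[\Phi(w,T)+Rx^2\sqrt w-\eta x\big],\qquad \gamma=\omega+ka_0+a_1P_{\rm aux}.\tag{18}
$$

The sections $x=0$ of the domain of $V$ are convex and increase with $k$. Their union is $\mathcal D$, which proves (A2). Convexity of (18) in $T$, for small $w$ and large $k$, makes $\varphi$ convex on every bounded interval. Lemma 2 gives (A1).

**Battery.** Suppose that $RP_{\rm cha}^2>P_{\rm aux}$. Choose $x<0$ with $P_{\rm aux}<Rx^2w_r<RP_{\rm cha}^2$, and let $(w_r,T)$ be interior to $\mathcal D$. For small $h$ and large $k$, the point $(w_r,T,x)$ is interior to the domain of $V$.

On the plane through this point where $T/w$ is constant, $\Phi$ is linear. The Hessian of (18) in $(w,x)$ has determinant

$$
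\frac{3a_1R}{2w^2}\big(\gamma-a_1Rx^2w\big).
$$

Since $\gamma=a_1P_{\rm aux}$, this is negative at the chosen point, a contradiction. ∎

**Remark 2.** When a conclusion of Proposition 2 fails, no convex program in which the boundary data enter as above can be exact on all these instances, whatever auxiliary variables it uses. The proposition does not exclude other state variables, or exactness on particular routes.

## 4. Examples

### 4.1 An unbounded gap under the earlier hypotheses

Take a straight path in still water, with $m=2$, $c_0=w_r=\omega=k=1$ and $P_{\rm cha}=P_{\rm dis}=0$. Let $E_L=E_0$ and

$$
K_T=1-\tfrac12j-\tfrac12j^2,\qquad K_Q=1-\tfrac23j,\qquad j_{\max}=1.
$$

The operating range is $T\ge0$, which we impose in both programs. Let $L\ge1$, $w_0=1$ and $w_L=e^{-L}$. Choose $P_m$ and $P_c$ large enough for the two plans below.

All five hypotheses hold at every feasible point of the program of [1]. Hypothesis (H1) reads $1<4/3$. The battery loss is zero, and $F_c\ge P_{\rm aux}y>0$. The power limit and (17) give $N^{3/2}/\sqrt3-2N/3\le3P_m/2$. Hence $N$ is bounded, and sufficiently large shaft speed and torque limits are never reached.

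In (P), the surge equation gives $w'\ge-w$. So $we^s$ is nondecreasing and equals one at both ends. The only feasible profile is $w=e^{-s}$, whose travel time is $2(e^{L/2}-1)$.

The program of [1] also admits the profile that stays at $w=1$ until $s=L-1$ and then falls linearly to $e^{-L}$, with $T=w$ and $F_D=w-w'$. Its travel time is at most $L+1$, and its cost is at most

$$
(1+a_0+a_1P_{\rm aux})(L+1)+a_1\varphi(1)L.
$$

The ratio of the optimal values therefore tends to infinity with $L$. This does not contradict the three equalities asserted in [1], but it shows that they do not make the relaxation lossless. Here (14) is $w'\ge-w$, and Corollary 1 closes the gap.

### 4.2 Linear and cubic propeller fits

Hypothesis (H1) cannot simply be deleted for the representation (17). Consider a linear fit with $t_1>0$ and positive torque at zero thrust. At that operating point, $(N,Z)=\varepsilon(n^2,nv)$ satisfies (17) with $T=0$ for every $\varepsilon\in(0,1)$. It is charged only $\varepsilon$ times the true energy. Representation (8) is exact for the same fit.

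If terms $t_3j^3$ and $q_3j^3$ are added to (7), then

$$
\eta_m=\frac{2t_0j-t_1j^2-t_3j^4}{3q_0-2q_1j-q_2j^2}.
$$

Given (5), condition (A1) is thus a sign test for one polynomial of degree at most five. It holds, for example, if $q_1,q_2\ge0$ and $t_1j+2t_3j^3\le t_0$ on the operating range. Appendix A shows that such fits still admit second-order cone constraints.

### 4.3 The model-scale test ship

The ship tabulated in [1] has $t_1=q_1=0$. In terms of the usual advance coefficient $J$, its fits are $0.3-0.35J^2$ and $0.041(1-J^2)$. Torque is positive wherever thrust is nonnegative. On that range, (A1) and (A2) therefore hold for all machine ratings.

Its battery has $R=0.053/48^2\ \mathrm W^{-1}$, and $P_{\rm aux}=1$ W. So (A4) holds for battery ratings up to 208 W, compared with 120 W for both motors together.

A rough value of $\kappa_0$ follows by neglecting the untabulated added inertia, crediting the rudder with half the thrust, and bounding the hull lift coefficient by one. This gives $\Gamma<8.4$ and $1/\kappa_0<3.2$ m, or 0.8 ship lengths. Within these bounds, Corollary 1 covers voyages of this ship in still water, including battery-only legs and saturated motors.

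## 5. Conclusion

Under (A1)–(A4), the hybrid ship problem of Section 3 is equivalent to a convex program in which all five relaxations are tight. The proof uses the scaling of the hull forces, a propeller model written in terms of thrust, and a pairing of charge with discharge. It needs no multipliers, so active state and input limits require no separate treatment.

The result does not cover the original nonlinear power limits, a regenerating propeller, a speed-dependent resistance coefficient or an active nonconvex machine limit. With disturbances, or in turns with curvature above $\kappa_0$, condition (A3) must be checked separately.

## Appendix A. Second-order cone representation

The drag and battery loss terms in (13) are quadratic over linear, so they give rotated second-order cones. The inequality $y\ge1/\sqrt w$ is equivalent to the existence of $\nu\ge0$ with $\nu^2\le w$ and $y\nu\ge1$.

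For $Y\ge0$ and $w>0$, the inequality $\xi\ge Y^{3/2}/\sqrt w$ is equivalent to $\xi\ge0$ and the existence of $\zeta\ge0$ with

$$
Y^2\le\xi\zeta,\qquad \zeta^2\le Yw.
$$

Together with Lemmas 1 and 3, this writes the sampled problem of Corollary 1 as an explicit second-order cone program with $O(M)$ variables and constraints.

For general polynomial curves, we use Theorem 0.1 of Scheiderer [12]: every closed convex semialgebraic subset of $\mathbb R^2$ is second-order cone representable. Under (A1)–(A3), it applies to the epigraph of $\varphi$ and to the closures of $\mathcal D$ and $\mathcal A(s_i)$. These sets are semialgebraic by the Tarski–Seidenberg theorem.

Taking closures adds only points with $w=0$ or $w=3w_r$, which the inverse speed constraint and (16) exclude. Multiplying the constant terms in the representation of the epigraph by $w>0$ gives a representation of $F_p\ge w\varphi(T/w)$. Hence, for polynomial open water curves of any degree satisfying (5), the sampled (P-CVX) is a second-order cone program whenever (A1)–(A3) hold.
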